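# Contextual Dynamic Pricing When the Linear Model Is Only a Floor: Forecast-then-Improve Strategy and Optimal Regrets

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual pricing with unknown noise usually assumes that a customer's valuation equals $x_t^\top\theta_0+z_t$, with $z_t$ drawn from an unknown distribution $F$. We ask what a seller can earn if the valuation is only known to be *at least* this large. The excess may depend on the context and the noise, and may change over time. It makes $\theta_0$ unidentifiable, and it can give Explore-then-UCB linear regret without changing any optimal price. We show that it nevertheless does not change the minimax regret exponent. Our *Forecast-then-Improve* policy earns the optimal revenue of the linear model up to $\tilde O(d^{2/3}T^{2/3})$ for arbitrary $F$, and up to $\tilde O(d^{4/5}T^{3/5})$ under 2nd-order smoothness at the optimal price. Both exponents of $T$ are optimal even when the model is exact. The bounds follow from an oracle inequality that penalizes a model only where it overstates demand.

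## 1 Introduction

A seller who posts prices to a sequence of customers must learn their willingness to pay from purchases and refusals. When each customer comes with a context $x_t\in\mathbb R^d$, the standard model of the valuation is $v_t=x_t^\top\theta_0+z_t$, where both $\theta_0$ and the noise distribution $F$ are unknown.

Luo, Sun and Liu [1] studied this model with their Explore-then-UCB (ExUCB) policy. Their 2nd-order smoothness assumption has an unusual feature: it bounds the revenue curve only from below. It therefore survives any increase in demand that leaves the optimal revenue unchanged. Their algorithm has no such monotonicity, because it estimates $\theta_0$ from mean valuations and then pools observations across contexts. This suggests a question.

> *If all we know is that $v_t\ge x_t^\top\theta_0+z_t$, how quickly can a seller learn to earn the revenue that the linear model promises?*

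The inequality allows for unmodeled urgency, loyalty or seasonal demand. Such a premium cannot hurt a seller who knows the model, but it can mislead one who is learning. It can even hide the model completely: if all customers buy at every admissible price, every model is consistent with the data.

We show that the inequality is as good as the equality, up to logarithmic factors in the dependence on $T$.

**Table 1:** Regret against the optimal revenue of the linear model, for fixed $d$ and up to logarithms.

| Valuations | Assumption on $F$ | Upper Bound | Lower-Bound Exponent |
|---|---|---|---|
| Equal to the model | Lipschitz [3] or arbitrary [4] | $T^{2/3}$ | $2/3$ [2, 8] |
| Equal to the model | Twice smooth everywhere | $T^{3/5}$ [5] | $3/5$ [5] |
| Equal to the model | Lipschitz, 2nd-order smooth at the optimum | $T^{2/3}$ [1] | $3/5$ [1] |
| At least the model | Arbitrary | $T^{3/4}$ (method of [2]) | $2/3$ |
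| At least the model | Arbitrary | $T^{2/3}$ **(This work)** | $2/3$ |
| At least the model | 2nd-order smooth at the optimum | $T^{3/5}$ **(This work)** | $3/5$ |

We make three contributions.

1. Under the **one-sided model**, we attain the optimal exponents $2/3$ and $3/5$. We need no Lipschitz condition on $F$ and no eigenvalue condition on the contexts. The special case of equality also closes the gap between the bounds in [1].
2. Under **arbitrary valuations**, the same policy competes with all admissible linear models at once. The extra regret against a model is, up to logarithms, the total amount by which that model overstates revenue. Understatement is free.
3. We show that **ExUCB has linear regret** on a one-sided instance whose underlying model satisfies every assumption of [1].

The main idea is to learn from the seller's own revenue. Suppose the current prices earn less in total than the model promises. Then their shortfall on some contexts exceeds their surplus on the others. The shortfall therefore controls the whole $\ell_1$ distance between current revenue and the model's optimal revenue $V(x^\top\theta_0)$. By the envelope theorem, the optimal price is $V/V'$. An underperforming policy thus reveals where better prices lie, and does so accurately enough to recover a polylogarithmic fraction of its own regret. We repeat this improvement.

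## 2 Related Works

**Contextual Dynamic Pricing.** For the exact model, the rate $T^{2/3}$ was attained for Lipschitz noise in [3], and for arbitrary bounded noise with well-conditioned contexts in [4]. For globally twice-smooth $F$, the rate $T^{3/5}$ is known with strong unimodality [6, 7] and without it [5]. These analyses estimate $\theta_0$ from the exact model. The closest result that tolerates premiums is the $\tilde O(T^{3/4})$ bound of Xu and Wang [2]. It is stated for the exact model, but it runs EXP4 over a fixed policy class, and a premium can only raise the revenue of each policy in that class.

**Robust and Semi-Random Learning.** An adversary limited to apparently helpful changes comes from semi-random graph models [9]; see [10] for a recent version in supervised learning. Measuring regret against the value guaranteed by a partial hypothesis is the viewpoint of imprecise bandits and robust decision making [11, 12], and our benchmark is of this kind. Corruption-robust contextual search [13] and misspecified contextual bandits [14] pay for deviations of either sign.

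**Forecasting and Boosting.** We use several existing tools. The local learners and the weighting of advisers are variants of EXP4 [15]. The forecaster is defensive forecasting [16], with the two-point randomization used in online multicalibration [17]. Stacking weak online learners follows online boosting [18], and working on level sets of a forecast appears in [19]. The envelope theorem is classical [20]. The new step is to locate prices from an underperforming policy's revenue, in Lemma 2 and Proposition 1.

## 3 Preliminaries

**Problem Setting.** In period $t\in[T]$, the seller sees $x_t$, posts $p_t\in[0,1]$, and observes whether $v_t\ge p_t$. Write $\mathrm{rev}_t(p)=p\,1_{\{v_t\ge p\}}$.

The process $(x_t,v_t)_{t\le T}$ is independent of the seller's randomization. Thus valuations may depend on time, contexts and earlier valuations, but not on posted prices. Let $\mathcal H_t$ be generated by $x_t$ and $(x_s,v_s)_{s<t}$. The actual demand is $D_t(p)=\mathbb P(v_t\ge p\mid\mathcal H_t)$.

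A *model* is a pair $(\theta_0,F)$. For a model, define
$$S(u)=\mathbb P_{z\sim F}(z\ge u),\qquad f_q(p)=pS(p-q),\qquad V(q)=\sup_{p\ge0}f_q(p),$$
and put $q_t=x_t^\top\theta_0$ and $V_t=V(q_t)$.

**Regret Definition.** We compare the seller's revenue with the model's promise.

**Definition 1** *The regret against a model and the overstatement of that model are*
$$R_T=\sum_{t=1}^T\big(V_t-\mathrm{rev}_t(p_t)\big),\qquad \Xi=\mathbb E\sum_{t=1}^T\zeta_t,\quad\text{where }\ \zeta_t=\sup_{p\in[0,1]}\big(f_{q_t}(p)-pD_t(p)\big)\ge0 .$$

If $v_t\ge x_t^\top\theta_0+z_t$, with $z_t\sim F$ independent of $\mathcal H_t$, then $\Xi=0$. If equality holds, $\mathbb E(R_T)$ is the usual regret.

**Technical Assumptions.** The first assumption concerns the contexts. The other two concern only the model against which we compete.

**Assumption 1** *(i.i.d. contexts) The $x_t$ are i.i.d. with an unknown distribution supported on $\mathcal X\subseteq[-1,1]^d$.*

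**Assumption 2** *(Bounded model) $\|\theta_0\|_1\le W$ for a known $W$. For every $x\in\mathcal X$, we have $x^\top\theta_0+z\le1$ almost surely under $z\sim F$.*

**Assumption 3** *(Smoothness of order $\alpha\in[1,2]$) There is $C\ge1$ such that, for each $q=x^\top\theta_0$ with $x\in\mathcal X$, some maximizer $p^*(q)\in[0,1]$ of $f_q$ satisfies*
$$V(q)-f_q(p)\le C\,(p^*(q)-p)^\alpha\qquad\text{for }0\le p\le p^*(q).$$

Case **(A)** is $\alpha=2$, which is implied by the 2nd-order smoothness of [1]. Case **(B)** is $\alpha=1$. It holds with $C=1$ for every $F$, since $S$ is nonincreasing and left-continuous.

Since $V(q)=\sup_u(q+u)_+S(u)$, the function $V$ is convex, nondecreasing and 1-Lipschitz. It maps $[-W,W]$ into $[0,1+2W]$. The optimal sale probability $s_t=S(p^*(q_t)-q_t)$ satisfies
$$s_t\in\partial V(q_t),\qquad V_t=p^*(q_t)\,s_t\le s_t\le 1. \tag{1}$$

Throughout, $\tilde O$ hides fixed powers of $\log T$ and constants depending only on $W$ and $C$.

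## 4 Algorithm

We assume $T\ge\max\{d^2,8\}$, since our bounds are trivial otherwise. Set
$$L=\lceil\log_2T\rceil+1,\qquad H=600L^2,\qquad h=(d^2/T)^{1/(2\alpha+1)}.$$
The target regret is $Th^\alpha$.

Forecast-then-Improve (FtI) passes each period through a row of modules. A forecaster predicts the revenue of the current price proposal, and an improver then tries to replace that proposal by a better one. Let $\kappa=c_WL^{-13}\le1/2$, where $c_W>0$ is the constant in Proposition 1.

---

**Algorithm 1** Forecast-then-Improve (FtI)

1. Create $K=\lceil\kappa^{-1}\ln T\rceil$ layers. Layer $j$ is a forecaster followed by an improver, both with rate $\rho_j=\frac12(1-\kappa)^{K-j}$.
2. Each period enters layer 1 with the proposal $0$.
3. A module that receives a period first computes its forecast or its new proposal. It then tosses an independent coin.
   - With probability equal to its rate, it *keeps* the period: it posts the current proposal and learns from the outcome.
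   - Otherwise it *passes* the period to the next module and ignores the outcome.
4. If all modules pass, the last proposal is posted.

---

No module is affected by later modules. We now describe one layer, with rate $\rho$ and step size $\gamma=\min\{1/4,\,h^\alpha/\sqrt\rho\}$. Its incoming proposal is $p_t^0$, with revenue $r_t=\mathrm{rev}_t(p_t^0)$. Its forecast is $w_t\in[0,1]$ and its outgoing proposal is $p_t^1$.

**Discretization.** We use four finite sets.

- $\mathcal P=\{e^{-jh}:j\in\mathbb Z,\ 0\le jh\le L\}$ is a grid of sale probabilities.
- $\Theta$ is a $T^{-2}$-net of the $\ell_1$ ball of radius $W$, of size at most $(1+2WT^2)^d$.
- $\mathcal A$ consists of the multiples of $T^{-2}$ in $[-W-1,W+1]$.
- $\mathcal V$ is a sup-norm $1/T$-net within the convex, nondecreasing, 1-Lipschitz maps $[-W,W]\to[0,1+2W]$.

Uniformly bounded, uniformly Lipschitz convex functions on a compact interval have sup-norm $\varepsilon$-entropy $O(\varepsilon^{-1/2})$ [21]. We may therefore take $\ln|\mathcal V|=O(\sqrt T)$.

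A *configuration* is a triple $(\delta,n,N)$ with $1/\delta,n,N\in\{1,2,4,\dots,2^{L-1}\}$ and $N\le1/h$. It divides forecasts into *slabs*, the intervals $[j\ell_N,(j+1)\ell_N)$ that meet $[0,1]$, where $\ell_N=40H\delta N$. It also covers $\mathcal P$ by $N$ overlapping *windows*
$$\mathcal P_J=\{s\in\mathcal P:(J-2)L/N\le-\ln s\le(J+1)L/N\},\qquad J\in[N].$$

**Pricing Rules.** A *rule* is a tuple $(s,\theta,a,a')\in\mathcal C=\mathcal P\times\Theta\times\mathcal A^2$. Its price is
$$\pi_t=(w_t+\delta/2)/s,$$
which beats the forecast by $\delta/2$ if it sells with probability $s$. The rule *fires* when $\pi_t\le\min\{x_t^\top\theta+a,\ a',\ 1\}$.

**Forecasting the Current Revenue.** Each choice of configuration, slab, rule and time interval defines a *test* $\phi_t(w)$. It is the indicator that $t$ lies in the interval, $w$ lies in the slab, and the rule fires at $(x_t,w)$. We add the constant test $\phi\equiv-1$.

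There are at most $|\mathcal C|L^3T^3$ tests. Put
$$\Lambda=d+\ln(|\mathcal C|L^3T^5)=O(d\log T).$$

---

**Algorithm 2** Forecaster

1. Give each test the weight $\omega_\phi=1$.
2. On receiving period $t$, compute $\Gamma(w)=\sum_\phi\omega_\phi\phi_t(w)$ for $w\in\{0,1/T,\dots,1\}$.
3. If $\Gamma(0)\le0$, set $w_t=0$. If $\Gamma>0$ on the whole grid, set $w_t=1$. Otherwise randomize between the first point with $\Gamma\le0$ and its predecessor, so that $\mathbb E\,\Gamma(w_t)=0$.
4. If the period is kept, multiply each $\omega_\phi$ by $1+\gamma\phi_t(w_t)(r_t-w_t)$.

---

**Reading Prices from Slopes.** Trying every sale probability in every slab would be too expensive. By (1), the right probability is a slope of $V$, so we fit $V$ to the forecasts and search only near the fitted slope.

A function $\hat V\in\mathcal V$ *recommends* a window for the slab with left endpoint $u$ as follows. Take a solution $\hat q$ of $\hat V(\hat q)=u$ and a subgradient $\hat s>0$ at $\hat q$. The recommendation is $\lceil-N\ln\hat s/L\rceil$, clipped to $[1,N]$. If no such pair exists, it is window 1.

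The improver divides the periods it receives into *blocks* of $n$ consecutive arrivals. An *adviser* is a pair $e=(\theta,b)\in\Theta\times[T]$. Through block $b$ it recommends window 1. Afterwards it follows
$$\hat V_e\in\arg\min_{\hat V\in\mathcal V}\sum_{t\in\text{block }b}\big|\hat V(x_t^\top\theta)-w_t\big|. \tag{2}$$
Write $e(I)$ for its current recommendation in slab $I$. The fit (2) uses no further purchase feedback, so the improver has to choose among only $e^\Lambda$ advisers at most.

---

**Algorithm 3** Improver

1. Draw one configuration uniformly and set $\eta=\gamma Nh/(5L)$. Give each adviser weight 1.
2. At the start of each block, draw a window $J_I\sim P_I$ independently for each slab $I$. Here $P_I$ is the equal mixture of the uniform distribution on $[N]$ and the advisers' weighted vote.
3. Start a *local learner* in each slab. Its experts are a default of weight 1, and the rules with $s\in\mathcal P_{J_I}$, each of weight $e^{-\Lambda}$. In each period with $w_t\in I$, it acts as follows.
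   - Firing rules recommend their prices. All other experts recommend $p_t^0$.
   - Let $\mu$ be the weighted vote on prices. Draw $p_t^1$ from the equal mixture $\nu$ of $\mu$ and the point mass at $p_t^0$.
   - If the period is kept, multiply the weight of each expert that recommended $p_t^1$ by $\exp\big(-\eta(1-\mathrm{rev}_t(p_t^1))/\nu(p_t^1)\big)$.
4. A learner *succeeds* when $\Psi=\ln(\text{total weight}/\text{default weight})$ reaches $\Lambda$. It then stops updating and proposes $p_t^0$ for the rest of the block.
5. At the end of the block, let $\chi_I$ indicate success in slab $I$. Multiply the weight of adviser $e$ by $1+X_e$, where
$$X_e=\frac1{2N}\sum_I\frac{\chi_I\,1_{\{J_I=e(I)\}}}{P_I(J_I)}.$$

---

## 5 Regret Analysis

We first show that one layer removes a $\kappa$ fraction of the incoming regret, and then combine the layers. All proofs are in the appendices.

### 5.1 Upper Bounds

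Let Assumptions 1–3 hold, and fix a layer. Until Theorem 1, sums over $t$ include only periods that reach this layer's improver. Define
$$\epsilon=Ch^\alpha,\qquad\delta_0=4\epsilon+20\gamma+(2560Hh)^2,\qquad U_0=\frac{5L\Lambda}{\gamma\rho h}=\frac{N\Lambda}{\eta\rho}.$$
Note that $\delta_0\ge12/T$ and $U_0\ge d/h^{\alpha+1}=\sqrt{T/h}\ge\sqrt T$.

Call a rule *sound* if $f_{x^\top\theta_0}(p)\ge sp-\epsilon$ whenever $x\in\mathcal X$ and $0<p\le\min\{x^\top\theta+a,a'\}$. The first lemma shows, among other things, that a sound rule beats the incoming proposal when it fires.

**Lemma 1** *There are a constant $c_0=c_0(W)\ge1$ and an event $\mathcal E$ of probability at least $1-6/T^2$ on which the following hold.*

*(a) $\sum_t(w_t-r_t)\le4\gamma T+2\Lambda/(\gamma\rho)$.*

*(b) For every test built from a sound rule and a configuration with $\delta\ge\delta_0$, the set $A=\{t:\phi_t(w_t)=1\}$ satisfies*
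$$\sum_{t\in A}\big(\mathrm{rev}_t(\pi_t)-r_t\big)\ge\frac{\delta|A|}4-\sum_{t\in A}\zeta_t-\frac{3\Lambda}{\gamma\rho}.$$

*(c) For every $\hat V\in\mathcal V$ and any two runs $B,B'$ of consecutive arrivals with $|B|\le|B'|$,*
$$\sum_{t\in B}|\hat V(q_t)-V_t|\le4\sum_{t\in B'}|\hat V(q_t)-V_t|+c_0\sqrt T.$$

The next lemma is the geometric core. An approximation of $V$ locates useful prices even when its error is $H$ times the revenue we hope to gain. The indices $q_t$ may have arbitrary ties and gaps.

**Lemma 2** *Let $\delta\in[\delta_0,1]$ and $\hat V\in\mathcal V$. Let $G$ be a set of $m\ge1$ periods satisfying*
$$\delta\le V_t-w_t\le2\delta,\qquad|\hat V(q_t)-V_t|\le H\delta.$$
*Then, for some power of two $N\le1/h$, at least $N/(2L)$ slabs $I$ have the following property. Some sound rule, with $s$ in the window that $\hat V$ recommends for $I$, fires in at least $m/(2^{26}HL^4N)$ periods $t\in G$ with $w_t\in I$.*

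Let $\mathcal G$ be generated by the entire customer process and the randomization of all modules before the improver. It determines the improver's arrivals, proposals $p_t^0$ and forecasts, as well as $\mathcal E$. Lemmas 3 and 4 are conditional on $\mathcal G$ and the configuration. Write
$$\mathrm{Gain}=\sum_t\big(\mathrm{rev}_t(p_t^1)-r_t\big),$$
and let $\chi$ be the total number of successes.

**Lemma 3** *(a) $\mathbb E(\mathrm{Gain})\ge\frac{U_0}{2N}\mathbb E(\chi)-U_0-\gamma T$.*

*(b) Suppose that $\mathcal E$ holds and $\delta\ge\delta_0$. Consider the periods of one block whose forecasts lie in one slab, and suppose their $\zeta_t$ sum to at most $U_0/N$. If the learner's window contains a sound rule that fires in at least $56U_0/(N\delta)$ of these periods, then the learner succeeds with probability at least $1/2$.*

Call a block *favorable* for adviser $e$ if, in at least $N/(4L)$ slabs $I$, a learner with window $e(I)$ would succeed with probability at least $1/2$.

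**Lemma 4** *If some adviser has $A'$ favorable blocks, then $\mathbb E(\chi)/N\ge A'/(64L)-\Lambda$.*

Together, these lemmas give a contraction.

**Proposition 1** *There is $c_W>0$, depending only on $W$, such that with $\kappa=c_WL^{-13}$,*
$$\mathbb E\sum_t\big(V_t-\mathrm{rev}_t(p_t^1)\big)\le(1-\kappa)\,\mathbb E\sum_t(V_t-r_t)+\tilde O\Big(\frac{Th^\alpha}{\sqrt\rho}\Big)+\Xi.$$

Early layers make poor proposals, but they post them rarely. The rates $\rho_j$ balance these two effects.

**Theorem 1** *Under Assumption 1, FtI with inputs $(T,d,W,\alpha)$ satisfies*
$$\mathbb E(R_T)\le\tilde O\Big(d^{\frac{2\alpha}{2\alpha+1}}\,T^{\frac{\alpha+1}{2\alpha+1}}+\Xi\Big)$$
*against every model that satisfies Assumptions 2–3.*

**Corollary 1** *Under Assumptions 1–3, suppose $v_t\ge x_t^\top\theta_0+z_t$ for all $t$, with $z_t\sim F$ independent of $\mathcal H_t$. Then $\mathbb E(R_T)\le\tilde O(d^{4/5}T^{3/5})$ in Case **(A)**, and $\mathbb E(R_T)\le\tilde O(d^{2/3}T^{2/3})$ in Case **(B)**.*

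### 5.2 Lower Bounds

Exact models have $\Xi=0$, so their lower bounds apply here. Theorem 3 of [1] rules out regret $O(T^{3/5-c})$, for every $c>0$, over exact models with Lipschitz noise and 2nd-order smoothness. For arbitrary noise, regret $\Omega(T^{2/3})$ is unavoidable even without contexts [8]; see also [2]. Restarting FtI on epochs of doubling length removes its need to know $T$. Both exponents of $T$ in Corollary 1 are therefore optimal.

ExUCB does not tolerate premiums, even ones that are irrelevant to optimal pricing.

**Proposition 2** *There is an instance with $d=1$ and $\Xi=0$ such that:*

- *the model satisfies all assumptions of [1];*
- *the actual optimal prices and optimal revenues equal those of the model;*
- *ExUCB has $\mathbb E(R_T)=\Omega(T)$ under either tuning in [1].*

## 6 Conclusion

To earn the revenue of a linear valuation model at the optimal rate in $T$, a seller needs the model only as a lower bound on demand. She does not need to identify its parameter or its noise distribution.

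The result is statistical. FtI enumerates large nets and has large logarithmic factors, so we report no experiments. We do not claim that the powers of $d$ are optimal. Our proof uses i.i.d. contexts and valuations that do not react to past prices. Removing these restrictions and finding an efficient policy remain open.

## Appendix A: Proof of Lemma 1

**Calibration.** Condition on the customer process and on the modules before the forecaster. This fixes every $r_t$. Let $\Omega=\sum_\phi\omega_\phi$.

Step 3 of Algorithm 2 ensures $\mathbb E[\Gamma(w_t)(r_t-w_t)]\le\Omega/T$. At an endpoint the product is nonpositive. In the randomized case, $\mathbb E\,\Gamma(w_t)=0$, the two forecasts differ by $1/T$, and $|\Gamma|\le\Omega$. Hence $\mathbb E\,\Omega$ grows by a factor of at most $(1+1/T)^T\le3$. By Markov's inequality, every final weight is at most $e^\Lambda$, except with probability $3/T^2$.

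Fix a test, and put $y_t=\gamma\phi_t(w_t)(r_t-w_t)$ and $\rho'=\rho/(1-\rho)\le1$. The product
$$\prod_{t\text{ kept}}\frac1{1+y_t}\ \prod_{t\text{ passed}}\Big(1+\frac{\rho'y_t}{1+y_t}\Big)$$
has mean one, because each period's factor has mean one over its coin. Except with probability $1/T^2$, it is at most $e^\Lambda$ for every test.

The first product is the reciprocal of the test's final weight. Since $|y_t|\le1/4$, each factor of the second has logarithm at least $\rho'(y_t-4y_t^2)$. Therefore
$$\sum_{t\text{ passed}}\phi_t(w_t)(r_t-w_t)\le4\gamma\sum_{t\text{ passed}}\phi_t(w_t)^2+\frac{2\Lambda}{\gamma\rho}. \tag{3}$$
The test $\phi\equiv-1$ gives (a).

**Sound rules.** Now condition instead on all of the seller's random seeds. Both $\pi_t$ and the event $t\in A$ are then $\mathcal H_t$-measurable. For $t\in A$, soundness gives
$$\mathbb E[\mathrm{rev}_t(\pi_t)\mid\mathcal H_t]\ge f_{q_t}(\pi_t)-\zeta_t\ge w_t+\delta/2-\epsilon-\zeta_t.$$
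Apply Hoeffding's exponential supermartingale with parameter $\gamma$, and take a union bound over tests. Except with probability $1/T^2$,
$$\sum_{t\in A}\mathrm{rev}_t(\pi_t)\ge\sum_{t\in A}(w_t+\delta/2-\epsilon-\zeta_t-\gamma)-\Lambda/\gamma.$$
Combining this with (3) and $\epsilon+5\gamma\le\delta/4$ gives (b).

**Transfer between blocks.** The set of arrivals depends only on the keep-or-pass coins. Given these coins, the arriving contexts are i.i.d.

Let $b_0=1+2W$, and let $g_t=|\hat V(q_t)-V_t|\in[0,b_0]$ have mean $\bar g$. Then $\mathbb E e^{g_t/b_0}\le e^{2\bar g/b_0}$ and $\mathbb E e^{-g_t/b_0}\le e^{-\bar g/(2b_0)}$. Put $\Lambda'=\ln(2|\mathcal V|T^4)=O(\sqrt T)$. Except with probability $1/T^2$, every $\hat V$ and every run $B$ satisfy
$$|B|\bar g/2-b_0\Lambda'\le\sum_{t\in B}g_t\le2|B|\bar g+b_0\Lambda'.$$
This gives (c) with additive term $5b_0\Lambda'$. ∎

## Appendix B: Proof of Lemma 2

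Number the periods of $G$ as $1,\dots,m$ in nondecreasing order of $q$. By (1), both $V_i$ and $\sigma_i=\ln s_i$ are nondecreasing. Also $s_i\ge V_i\ge\delta\ge1/T$, so $\sigma_i\in[-L,0]$.

Let $\bar N$ be the least power of two with $\bar N\ge\delta^{-1/2}$. Call the powers of two up to $\bar N$ *levels*. Since $\delta\ge(2560Hh)^2$, we have $\bar N\le1/(1280Hh)$. There are thus at most $L$ levels, and each satisfies
$$N\le1/h,\qquad h\le\delta/(32\ell_N). \tag{4}$$

**Step 1: choosing a level.** Put $M=2^{15}L^3$ and $k_N=\lfloor272Lm/(MN)\rfloor$. Let $m_N(i)$ count the indices whose forecasts lie in the level-$N$ slab of $w_i$. Let $m_N^+(i)$ count those in the 17 consecutive slabs centered on it. Discard $i$ in any of the following cases.

1. $m_{\bar N}(i)<m/(M\bar N)$. There are at most $2\bar N$ slabs at level $\bar N$, so this discards at most $2m/M$ indices.
2. $m_N^+(i)>136L\,m_N(i)$ at some level. At one level, the 17-slab counts sum over slabs to at most $17m$. So each level discards at most $m/(8L)$ indices, and all levels together discard at most $m/8$.
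3. At some level, $i\le k_N$, or $i>m-k_N$, or $\sigma_{i+k_N}-\sigma_{i-k_N}>1/(10N)$. These differences sum over $i$ to at most $2k_NL$. So each level discards at most $2k_N+20k_NLN\le5984L^2m/M$ indices, and all levels together discard fewer than $m/5$.

At least $m/2$ indices remain. For each of them, let $N(i)$ be the least level with $m_N(i)\ge m/(MN)$. Some value $N$ is shared by at least $m/(2L)$ remaining indices. Fix this $N$, write $\ell=\ell_N$, and call the slabs of these indices *selected*.

Suppose $N>1$, and let $i$ be one of these indices. Minimality and case 2 give $m_{N/2}^+(i)<272Lm/(MN)$. Hence
$$\#\{j:|w_j-w_i|<4\ell\}\le k_N\le m/N. \tag{5}$$
Every selected slab therefore holds between $m/(MN)$ and $m/N$ indices. The same is true when $N=1$. So at least $N/(2L)$ slabs are selected.

**Step 2: the recommended window is correct.** Let $\bar s_j$ be $s_j$ rounded up to $\mathcal P$, so that $0\le\ln\bar s_j-\sigma_j\le h$. We claim two things about the indices $j$ in a selected slab: their $\sigma_j$ span at most $L/N$, and every $\bar s_j$ lies in the recommended window.

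For $N=1$ this is immediate, since $\mathcal P_1=\mathcal P$. Let $N\ge2$, take $i$ as in (5), and put $\tau=1/(10N)$.

By (5), there are indices $i-k_N\le j_-<i<j_+\le i+k_N$ whose forecasts differ from $w_i$ by at least $4\ell$. Differences of forecasts and differences of values agree to within $\delta$, so
$$V_i-V_{j_-}\ge4\ell-\delta,\qquad V_{j_+}-V_i\ge4\ell-\delta.$$
Any $j$ in the slab has $|V_j-V_i|\le\ell+\delta$, and so lies between $j_-$ and $j_+$. By case 3, all of $\sigma_{j_-},\dots,\sigma_{j_+}$ lie in an interval of length $\tau$. This proves the first claim.

The chord slopes of $V$ on $[q_{j_-},q_i]$ and $[q_i,q_{j_+}]$ are within a factor $e^{\tau}$ of $s_i$. Replacing $V$ by $\hat V$ changes each rise by at most $2H\delta$, which is at most a $\tau/6$ fraction of it. So the corresponding chord slopes of $\hat V$ satisfy
$$e^{-2\tau}s_i\le b_-\le b_+\le e^{2\tau}s_i,$$
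and both rises of $\hat V$ are at least $3\ell$.

Write $\hat V_j=\hat V(q_j)$. The slab's left endpoint $u$ satisfies $|u-\hat V_i|\le\ell+2\delta+H\delta\le3\ell/2$. Thus $\hat V(\hat q)=u$ has a unique solution, which lies in $(q_{j_-},q_{j_+})$. Every subgradient $\hat s$ there is positive.

If $u\ge\hat V_i$, convexity gives $\hat s\ge b_-$ and $\hat q-q_i\le(u-\hat V_i)/b_-$. Hence
$$\frac1{\hat s}\ge\frac{q_{j_+}-\hat q}{\hat V_{j_+}-u}\ge\frac1{b_+}-\Big(\frac1{b_-}-\frac1{b_+}\Big)\frac{u-\hat V_i}{\hat V_{j_+}-u}\ge\frac2{b_+}-\frac1{b_-}.$$
If $u<\hat V_i$, it gives $\hat s\le b_+$ and $q_i-\hat q\ge(\hat V_i-u)/b_+$. Hence
$$\frac1{\hat s}\le\frac{\hat q-q_{j_-}}{u-\hat V_{j_-}}\le\frac2{b_-}-\frac1{b_+}.$$
In both cases,
$$2e^{-2\tau}-e^{2\tau}\le s_i/\hat s\le2e^{2\tau}-e^{-2\tau}.$$
Since $\tau\le1/20$, this implies $|\ln\hat s-\sigma_i|\le9\tau$. For $j$ in the slab, we obtain
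$$|\ln\hat s-\ln\bar s_j|\le10\tau+h\le2/N\le L/N.$$
The overlap of the windows now gives the second claim.

**Step 3: constructing the rule.** In a selected slab, cut the range of the $\sigma_j$ into $1280HL$ equal parts. One part contains a set $G'$ of at least $m/(1280HLMN)\ge m/(2^{26}HL^4N)$ indices. Their $\sigma_j$ span at most $1/(1280HN)=\delta/(32\ell)$.

Let $o$ be the largest index in $G'$, and put $s=\bar s_o$ and $p_o=V_o/s$. By (1), $0\le p^*(q_o)-p_o\le h$. Assumption 3 gives $f_{q_o}(p_o)\ge V_o-\epsilon$, that is,
$$S(p_o-q_o)\ge s-\epsilon/p_o. \tag{6}$$

Choose $\bar\theta\in\Theta$ with $\|\bar\theta-\theta_0\|_1\le T^{-2}$. Round $p_o-q_o-T^{-2}$ and $p_o$ down to $a\in\mathcal A$ and $a'\in\mathcal A$, respectively. If $0<p\le\min\{x^\top\bar\theta+a,a'\}$, then $p-x^\top\theta_0\le p_o-q_o$ and $p\le p_o$. By (6), the rule $(s,\bar\theta,a,a')$ is sound.

It remains to check that the rule fires at every $j\in G'$. By (4), $\ln(s/s_j)\le\delta/(16\ell)$, so $s/s_j-1\le\delta/(8\ell)$. Also $s_j(q_o-q_j)\le V_o-V_j\le2\ell$. Therefore
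$$s(p_o+q_j-q_o)=V_o-s(q_o-q_j)\ge V_j-\Big(\frac s{s_j}-1\Big)(V_o-V_j)\ge w_j+\frac{3\delta}4.$$
Both $x_j^\top\bar\theta+a$ and $a'$ are at least $p_o+q_j-q_o-3T^{-2}$. Since $3T^{-2}\le\delta/4$ and $a'\le1$, the rule fires. ∎

## Appendix C: Proofs of Lemmas 3 and 4

Given $\mathcal G$ and the configuration, all revenue functions, rule prices and adviser recommendations are fixed. Only the improver's draws are random.

**Proof of Lemma 3(a).** In a period handled by a learner that has not yet succeeded, put
$$\hat l(p)=1_{\{t\text{ kept},\ p_t^1=p\}}\,\frac{1-\mathrm{rev}_t(p)}{\nu(p)}.$$
For every recommended price, $\mathbb E\,\hat l(p)=\rho(1-\mathrm{rev}_t(p))$.

At most $3L/(Nh)+2\le\gamma/\eta$ distinct prices are recommended, and $\mu\le2\nu$. Hence $\mathbb E\sum_p\mu(p)\hat l(p)^2\le2\rho\gamma/\eta$. Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, the expected increase of $\Psi$ is at most
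$$\eta\rho\Big(\sum_p\mu(p)\,\mathrm{rev}_t(p)-r_t+\gamma\Big)=\eta\rho\Big(2\,\mathbb E[\mathrm{rev}_t(p_t^1)-r_t]+\gamma\Big).$$

Each $\Psi$ is nonnegative and starts at no more than $|\mathcal C|e^{-\Lambda}\le T^{-2}$. It ends at $\Lambda$ or more after a success. At most $T$ learners receive a period, and periods after a success contribute zero gain. Summing over learners gives
$$\Lambda\,\mathbb E(\chi)-1/T\le\eta\rho\big(2\,\mathbb E(\mathrm{Gain})+\gamma T\big).$$
Substituting $\eta\rho=N\Lambda/U_0$ proves (a). ∎

**Proof of Lemma 3(b).** Let $Q$ be the log of the ratio between the given rule's weight and the default weight. It starts at $-\Lambda$ and never exceeds $\Psi$. Since $\nu(p_t^0)\ge1/2$, one update raises $\Psi$ by at most $2\eta$. Thus $Q\le2\Lambda$ when the learner stops, whether by success or by reaching the end of the block.

The expected increment of $Q$ is $\eta\rho g_t$, where $g_t=1_{\{\text{the rule fires}\}}(\mathrm{rev}_t(\pi_t)-r_t)$. Optional stopping over the learner's periods gives
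$$\mathbb E\sum_{t\text{ up to the stop}}g_t\le\frac{3\Lambda}{\eta\rho}=\frac{3U_0}N.$$
By Lemma 1(b) and $\eta\le\gamma$, every prefix sum of these $g_t$ is at least $-4U_0/N$. The full sum is at least $14U_0/N-4U_0/N$. Hence $14\,\mathbb P(\text{no success})-4\le3$. ∎

**Proof of Lemma 4.** The advisers' vote for any window is at most twice its probability under $P_I$. So the weighted average of the $X_e$ in a block is at most $\sum_I\chi_I/N$. There are at most $e^\Lambda$ advisers. Comparing one adviser's final weight with the total weight gives
$$\sum_{\text{blocks}}\ln(1+X_e)\le\Lambda+\chi/N.$$

Condition on the start of a favorable block. The summands of $X_e$ are independent, because different slabs use separate draws and disjoint periods. They lie in $[0,1]$, and their total mean is at least $\frac1{2N}\cdot\frac N{4L}\cdot\frac12=\frac1{16L}$.

We have $\ln(1+y)\ge1-e^{-y}$ for $y\ge0$, and $e^{-y}\le1-y/2$ on $[0,1]$. Therefore
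$$\mathbb E\ln(1+X_e)\ge1-e^{-1/(32L)}\ge\frac1{64L}.$$
All other blocks contribute nonnegative terms. ∎

## Appendix D: Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** If $h^\alpha/\sqrt\rho>1/4$, the error term is of order at least $T$ and the claim is trivial. So assume $\gamma=h^\alpha/\sqrt\rho$. Since $d^2/h^{\alpha+1}=Th^\alpha$, each of $\Lambda U_0$, $\gamma T$ and $\delta_0T$ is $\tilde O(Th^\alpha/\sqrt\rho)$.

Condition on $\mathcal G$ and suppose that $\mathcal E$ holds. Put
$$U=2^{32}HL^4U_0+c_0\sqrt T=O(L^6U_0),\qquad Y_0=4T\delta_0+32L^2U,$$
$$Y=\sum_t(V_t-w_t),\qquad Z=\sum_t(V_t-w_t)_+,\qquad\zeta=\sum_t\zeta_t.$$
Choose $c_W\le1/2$ so that $\kappa\le U_0/(6144L^7U)$. We will prove
$$\mathbb E(\mathrm{Gain}\mid\mathcal G)\ge\kappa Y-Y_0-2\Lambda U_0-\gamma T-\zeta. \tag{7}$$

For $Y\le Y_0$, this follows from Lemma 3(a). Suppose $Y>Y_0$. Then $Z\ge Y>0$, and the one-sided shortfall controls the two-sided error:
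$$\sum_t|V_t-w_t|=2Z-Y\le2Z. \tag{8}$$

*Choosing $\delta$.* Periods with $V_t-w_t<2\delta_0$ contribute at most $Z/2$ to $Z$. Hence, for some admissible $\delta\ge\delta_0$, at least $Z/(4L\delta)$ periods satisfy $\delta\le V_t-w_t<2\delta$. Call them *marked*.

*Choosing $n$.* The blocks of all admissible lengths form a binary tree. Call a block *heavy* if it contains at least $2U/\delta$ marked periods. The root is heavy and the leaves are not. Every marked period therefore lies in a non-heavy child of a heavy block, and each heavy block accounts for at most $4U/\delta$ marked periods in this way. So there are at least $Z/(16LU)$ heavy blocks. Some length $n$ has
$$A\ge\frac{Z}{16L^2U}\ge2$$
heavy blocks.

*Choosing an adviser.* By (8), one of the first $\lceil A/2\rceil$ heavy blocks, say block $b$, satisfies
$$\sum_{t\in\text{block }b}|V_t-w_t|\le4Z/A\le64L^2U.$$
This block has full length, and at least $A/3$ heavy blocks follow it.

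Let $e=(\bar\theta,b)$, where $\bar\theta\in\Theta$ is nearest to $\theta_0$. Compare the minimizer in (2) with the element of $\mathcal V$ nearest to $V$. The two nets contribute total error at most 2, so
$$\sum_{t\in\text{block }b}|\hat V_e(q_t)-V_t|\le128L^2U+2.$$
By Lemma 1(c), the same sum over any later block is at most $512L^2U+8+U\le HU$. In each later heavy block, at most $U/\delta$ periods therefore have $|\hat V_e(q_t)-V_t|>H\delta$. At least $U/\delta$ marked periods remain, and Lemma 2 applies to them.

*Choosing $N$.* Lemma 2 returns the same $N$ for at least $A/(3L)$ of these blocks. In each of them, at least $N/(2L)$ slabs $I$ have a sound rule in window $e(I)$ that fires at least
$$\frac{U}{2^{26}HL^4N\delta}\ge\frac{56U_0}{N\delta}$$
times.

By Lemma 3(b), such a block is favorable unless more than $N/(4L)$ of these slabs have total $\zeta_t$ above $U_0/N$. In that case the block's total exceeds $U_0/(4L)$. The number of favorable blocks is thus
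$$A'\ge\frac A{3L}-\frac{4L\zeta}{U_0}.$$

For the configuration $(\delta,n,N)$, Lemmas 3(a) and 4 give expected gain at least
$$\frac{U_0}2\Big(\frac{A'}{64L}-\Lambda\Big)-U_0-\gamma T\ge\frac{U_0Z}{6144L^4U}-\zeta-2\Lambda U_0-\gamma T.$$
This configuration is drawn with probability at least $L^{-3}$. Every other configuration has expected gain at least $-U_0-\gamma T$. This proves (7).

Finally, Lemma 1(a) gives $Y\ge\sum_t(V_t-r_t)-4\gamma T-2U_0$. Outside $\mathcal E$, we use $\mathrm{Gain}-\kappa\sum_t(V_t-r_t)\ge-2T$. Taking expectations in (7), with $\mathbb E\,\zeta\le\Xi$, proves the proposition. ∎

**Proof of Theorem 1.** Let $B_j$ be the expected regret of the proposals leaving layer $j$, summed over the periods that this layer passes on. Let $B_0\le T$ be the corresponding quantity for the initial proposals. Let $B_j'$ be the left side of Proposition 1 for layer $j$.

Each keep-or-pass coin is independent of that period's arrival, customer and proposal. The periods kept by the two modules of layer $j$ therefore have expected regrets $\rho_jB_{j-1}$ and $\rho_jB_j'$. For some $\Delta=\tilde O(Th^\alpha)+\Xi$, Proposition 1 gives
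$$B_j'\le(1-\kappa)(1-\rho_j)B_{j-1}+\Delta/\sqrt{\rho_j},\qquad B_j=(1-\rho_j)B_j'.$$

Define $\bar B_0=T$ and $\bar B_j=(1-\kappa)\bar B_{j-1}+\Delta/\sqrt{\rho_j}$. These numbers are positive, and by induction $\bar B_j\ge\max\{B_j,B_j'\}$.

Extend the formula for $\rho_j$ to $j=0$. Then $\rho_0T\le1$ and $(1-\kappa)\rho_j=\rho_{j-1}$, so
$$\rho_j\bar B_j\le\rho_{j-1}\bar B_{j-1}+\Delta\le1+K\Delta.$$
Since $\rho_j\le2\rho_{j-1}$ and $\rho_K=1/2$,
$$\mathbb E(R_T)=\sum_{j=1}^K\rho_j(B_{j-1}+B_j')+B_K\le(3K+2)(1+K\Delta).$$
We have $K=O(L^{14})$ and $Th^\alpha=d^{\frac{2\alpha}{2\alpha+1}}T^{\frac{\alpha+1}{2\alpha+1}}$, which proves the theorem. Corollary 1 is the case $\Xi=0$. ∎

## Appendix E: Proof of Proposition 2

**The instance.** Let $a=1/24$ and let $x_t$ be uniform on $\{0,1\}$. Take $\theta_0=a/2$ and $F$ uniform on $[0,a]$. The model's optimal prices are $a/2$ and $3a/4$, with revenues $a/4$ and $9a/16$. Both revenue curves are quadratic near their peaks, and the assumptions of [1] hold with price and valuation bounds equal to 1.

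Customers are i.i.d. At $x=1$ they follow the model. At $x=0$, their demand for $p>0$ is
$$D(p)=\max\Big\{1-\frac pa,\ \min\Big(1,\frac a{8p}\Big)1_{\{p\le P\}}\Big\}.$$
This dominates the model's demand, so $\Xi=0$. Wherever the two differ, revenue is at most $a/8$. The optimal prices and revenues are therefore unchanged, and every period has nonnegative expected regret. In either context, a price at distance at least $a/32$ from the optimum loses at least $a/1024$.

The mean valuation at $x=0$ is continuous in $P$. It equals $a/2$ at $P=0$ and is at least $a/2+(a/8)\ln24>7a/8$ at $P=1$. Choose $P$ so that it equals $7a/8$. The mean at $x=1$ is $a$, so ExUCB's least-squares estimates converge in probability to $a/8$.

**The regret.** Consider a UCB phase with estimate $\hat\theta\in(0,3a/16)$. ExUCB posts $m_j+x\hat\theta$, choosing an admissible offset $m_j$ that maximizes $(m_j+x\hat\theta)u_j$. The confidence bounds $u_j>0$ do not depend on $x$. They are infinite only for untried offsets.

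Fix the history before a period. Let $m_0$ and $m_1$ denote the offsets that would be chosen at $x=0$ and $x=1$, and suppose both have been tried. Suppose also that both resulting prices are within $a/32$ of optimal. Then both offsets are admissible in both contexts, and
$$0<m_0\le\frac{17a}{32}<m_1.$$
The choice at $x=0$ gives $m_0u_0\ge m_1u_1$, so $u_0>u_1$. But then $(m_0+\hat\theta)u_0>(m_1+\hat\theta)u_1$, which contradicts the choice at $x=1$.

Thus, whenever both offsets have been tried, the period has expected regret at least $a/2048$. In any other period of the phase, a new offset is tried with probability at least $1/2$. Over all episodes, the numbers of offsets and of exploration periods are $o(T)$. So is the expected number of periods with $\hat\theta\notin(0,3a/16)$. Hence $\mathbb E(R_T)\ge aT/2048-o(T)$. ∎
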